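# Microstructure noise whose law is an Itô process: Adaptive volatility estimation below the quasi-lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the integrated volatility of a continuous Itô process from regularly spaced data with conditionally independent, centered noise. Under the assumptions of Jacod and Mykland, we attain the quasi-lower bound exactly. If the conditional law of the observations, seen through a family of test functions, is itself an Itô process with mildly regular coefficients, the same construction has an asymptotic variance given by an operator geometric mean. This variance is strictly below the quasi-lower bound unless an explicit proportionality holds. In particular, the bound fails for conditionally Gaussian noise whose variance co-moves with the price. In uniformly elliptic diffusion factor models with smooth observation densities, the estimator is locally asymptotically minimax.

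*Keywords:* Adaptive estimation; Efficiency; Microstructure; Operator geometric mean; Pre-averaging; Stable convergence

## 1. Introduction

Consider a one-dimensional continuous Itô process

$$X_t=X_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dW_s,\tag{1.1}$$

observed with noise at the times $i\Delta_n$, where $\Delta_n=T/n$ and $T$ is fixed. We want to estimate $C_T=\int_0^Tc_t\,dt$, where $c_t=\sigma_t^2$. The law of the noise may change with time and depend on the price. Its conditional variance is denoted by $\gamma_t$.

Several methods converge at the rate $\Delta_n^{1/4}$, see [16,2,9]. Their asymptotic variances are usually compared with the *quasi-lower bound*

$$V_T^{\rm q}=8\int_0^T\sqrt{c_t^3\gamma_t}\,dt.\tag{1.2}$$

This is the efficiency bound for deterministic volatility and Gaussian white noise [8,15]. Altmeyer and Bibinger [1] attain it with stochastic volatility and independent i.i.d. noise, and Clinet and Potiron [5] approach it by blocking. Jacod and Mykland [10] allow a random, price-dependent noise law and obtain $\alpha(g)V_T^{\rm q}$, where $\alpha(g)\simeq1.07$ for the triangular weight $g$. They record the conjecture that (1.2) is the general bound for normal noise. They also ask when the bound is valid and whether it can be breached.

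We keep their observation scheme and apply a transformation $\Psi$ to the data. Our results are as follows.

1. With $\Psi(z)=z$, and under the assumptions of [10], the factor $\alpha(g)$ is replaced by $1$.
2. For general $\Psi$, suppose that the conditional mean of the transformed observation is an Itô process with regular coefficients (Assumption (S) below). We then attain a variance $8\int_0^Tc_t\kappa_t\,dt$ with $\kappa_t\le\sqrt{c_t\gamma_t}$, and we characterize equality. Neither the noise law nor its dynamics need be known.
3. In smooth, uniformly elliptic diffusion factor models (Assumption (P) below), the expectation of this variance is the local asymptotic minimax risk, provided $\Psi$ is the Fourier transformation of Example 2.2.

The closest earlier work is that of Bibinger, Hautsch, Malec and Reiss [3]. They showed that observing correlated assets improves the estimation of a single volatility, and they found the matrix expression which our variance extends. Here the extra "assets" are nonlinear functions of one observed price. The limit theorems of [3,1] do not apply to these. They need finite dimension, a nondegenerate spot covariance, and exogenous noise with independent components. The idea that many trigonometric moments can recover likelihood efficiency is classical for i.i.d. data [6]. An Itô model for the noise variance appears in [4].

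Section 2 gives the assumptions and Section 3 studies the new variance. The estimator and the main theorem are in Section 4, and the lower bound is in Section 5. All proofs are in the Appendix.

## 2. Assumptions, and transformed observations

### 2.1. Setting

We use the construction of [10, Section 2.1]. The latent processes live on $(\Omega^{(0)},\mathcal F^{(0)},(\mathcal F^{(0)}_t),\mathbb P^{(0)})$. Conditionally on $\mathcal F^{(0)}$, the variables $Z_t$ are independent, with $\mathcal F_t^{(0)}$-measurable laws $P_t$ satisfying

$$\int z\,P_t(dz)=X_t,\qquad \int(z-X_t)^2P_t(dz)=\gamma_t .$$

The right-continuous filtration generated by $(\mathcal F_t^{(0)})$ and $Z$ is $(\mathcal F_t)$. We observe $Z_{i\Delta_n}$ for $0\le i\le n$.

The hypotheses of [10, Theorem 4.1] are the following.

- (H): $b$ and $\sigma$ are adapted and càdlàg.
- (N): $\gamma$ is càdlàg, and the eighth conditional moment of the noise is locally bounded.
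- (L): $1/c$ and $1/\gamma$ are locally bounded. After localization, the maximal increments of $c$ and $\gamma$ over an interval of length $t$ have $q$th moments $O(t)$, for each $q\ge2$.

### 2.2. Transformed observations

Let $\mathbb H$ be a separable real Hilbert space with a unit vector $e$. A *transformation* is a Borel map $\Psi:\mathbb R\to\mathbb H$ with $\langle e,\Psi(z)\rangle=z$. Writing $x\otimes y$ for the operator $h\mapsto\langle y,h\rangle x$, we set

$$\Xi_t=\int\Psi\,dP_t,\qquad \Gamma_t=\int(\Psi-\Xi_t)^{\otimes2}\,dP_t .$$

For operators, $\|\cdot\|$ is the operator norm and HS stands for Hilbert–Schmidt. A scalar $\eta$ is identified with $\eta I$.

A progressively measurable process $\Phi$ is called *regular* if there are stopping times $\tau_m\uparrow\infty$ such that $\Phi$ is bounded on $[0,\tau_m)$ and

$$\mathbb E\big(\|\Phi_t-\Phi_s\|1_{\{t<\tau_m\}}\big)\le (H_m(t)-H_m(s))^{\beta_m},\qquad s\le t\le T,$$

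for some $\beta_m\in(0,1]$ and some deterministic nondecreasing $H_m$. Regular processes can jump, and can be rough with any positive Hölder exponent.

**Assumption (S).** We have

$$\Xi_t=\Xi_0+\int_0^tB_s\,ds+\int_0^tS_s\,(d\overline W_s+\mu_s\,ds).\tag{2.1}$$

Here $\overline W$ is a finite or infinite sequence of independent Brownian motions, and $S_t:\ell^2\to\mathbb H$ and $\mu_t\in\ell^2$ are progressively measurable. With $\Sigma_t=S_tS_t^*$, the processes $\|\mu_t\|$, $\operatorname{tr}\Sigma_t$ and $\int\|\Psi-\Xi_t\|^4dP_t$ are locally bounded, and $B,\Sigma,\Gamma$ are regular. □

Thus $c_t=\langle e,\Sigma_te\rangle$ and $\gamma_t=\langle e,\Gamma_te\rangle$. Both operators may be degenerate.

**Example 2.1.** Take $\mathbb H=\mathbb R$ and $\Psi(z)=z$. Then (H), (N) and (L) imply (S), with $B=0$, $S=\sigma$ and $\mu=b/\sigma$. □

**Example 2.2** (*The Fourier transformation*). Let $\mathbb H=\mathbb R\oplus L^2(\mathcal N(0,1))$ and

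$$\Psi_{\rm F}(z)=\big(z,\ u\mapsto\cos uz+\sin uz\big),\qquad\text{so that}\quad \langle\Psi_{\rm F}(z),\Psi_{\rm F}(z')\rangle=zz'+e^{-(z-z')^2/2}.$$

By uniqueness of Fourier transforms, the functions $\langle h,\Psi_{\rm F}\rangle$ are dense in $L^2(P)$ for every law $P$ with finite variance.

In a *factor model*, $P_t=P(\theta_t,\cdot)$ and $X=\theta^1$. Here $\theta$ is a continuous Itô process in $\mathbb R^d$ with regular drift and regular spot covariance $a_t$. Suppose that $F(\theta)=\int\Psi_{\rm F}\,dP(\theta,\cdot)$ is $C^2$, that its second derivatives and the covariance $\Gamma(\theta)$ are locally Lipschitz, and that the fourth moments are locally bounded in $\theta$. Then (S) follows from Itô's formula. □

## 3. The asymptotic variance

### 3.1. General considerations

For bounded nonnegative self-adjoint operators $A,G$, define

$$\kappa(A,G)=\frac2\pi\int_0^\infty\inf_{h\in\mathbb H}\Big\{\frac{\langle e-h,A(e-h)\rangle}{\omega^2}+\langle h,Gh\rangle\Big\}d\omega,\qquad v(A,G)=8\langle e,Ae\rangle\,\kappa(A,G).\tag{3.1}$$

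Our asymptotic variance will be

$$V_T=8\int_0^Tc_t\kappa_t\,dt,\qquad \kappa_t=\kappa(\Sigma_t,\Gamma_t).\tag{3.2}$$

Part (a) below is the classical integral representation of the geometric mean $A\#G$, see [13].

**Proposition 3.1.** *(a) The function $\kappa$ is nondecreasing in both arguments, and $\kappa(A+\eta,G+\eta)\downarrow\kappa(A,G)$ as $\eta\downarrow0$. If $G$ is invertible, then*

$$\kappa(A,G)=\langle e,(A\#G)e\rangle,\qquad A\#G=G^{1/2}\Lambda G^{1/2},\quad \Lambda=(G^{-1/2}AG^{-1/2})^{1/2}.\tag{3.3}$$

*(b) We have $\kappa_t\le\sqrt{c_t\gamma_t}$, with equality if and only if*

$$\gamma_t\,\Sigma_te=c_t\,\Gamma_te.\tag{3.4}$$

Condition (3.4) compares two regressions for each test function $g=\langle h,\Psi\rangle$. The first regresses the increments of $\int g\,dP_t$ on those of $X$. The second regresses $g(Z_t)$ on $Z_t$ under $P_t$. There is a gain as soon as the two slopes differ for some $g$.

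### 3.2. Factor models

**Proposition 3.2.** *Consider a factor model with $\Psi=\Psi_{\rm F}$. Suppose that at the point $\theta_t$ there is a centered score $s\in L^2(P_t)^d$, meaning that $\partial_jF(\theta_t)=\int\Psi_{\rm F}\,s_j\,dP_t$. Let $J=\int ss^\top dP_t$. If $J$ is invertible, then $\kappa_t=(a_t\#J^{-1})_{11}$. If $a_t$ is invertible, then*

$$\kappa_t=\frac2\pi\int_0^\infty\big[(\omega^2a_t^{-1}+J)^{-1}\big]_{11}\,d\omega.\tag{3.5}$$

**Example 3.3** (*Gaussian noise*). Let $P_t=\mathcal N(X_t,\nu_t^2)$, where $\nu>0$ and $\theta=(X,\nu)$ is as in Example 2.2. Then $J=\nu_t^{-2}\operatorname{diag}(1,2)$. Suppose $c_t>0$, put $u_t^2=2a_t^{22}/c_t$, and let $\rho_t$ be the spot correlation of $X$ and $\nu$. Taking a $2\times2$ square root in (3.3) gives

$$\kappa_t=\sqrt{c_t\gamma_t}\,\Bigg(1+\frac{u_t^2\rho_t^2}{\big(1+u_t\sqrt{1-\rho_t^2}\,\big)^2}\Bigg)^{-1/2}.\tag{3.6}$$

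Hence $V_T<V_T^{\rm q}$ unless $[X,\nu]$ vanishes on $[0,T]$. The gain is small when $u_t$ is small. When $|\rho_t|=1$ the factor in (3.6) is $(1+u_t^2)^{-1/2}$, which can be arbitrarily close to $0$. □

**Example 3.4** (*Rounding*). Let $Z_t=[X_t+\chi_t+\chi'_t]$, where $[\cdot]$ is the integer part. The variables $\chi_t$ are centered logistic, the $\chi_t'$ are uniform on $[0,1)$, and both are white noises, independent of each other and of $X$. This is a factor model with $\theta=X$, with conditional mean $X_t$, and with probabilities $p(z|x)=\mathbb E(1-|x+\chi_t-z|)^+$ on $\mathbb Z$. We get $\kappa_t=\sqrt{c_t/J(X_t)}$, where $J(x)=\sum_z(\partial_xp(z|x))^2/p(z|x)$. □

## 4. Adaptive estimation

As in [10], we split the data into blocks and tune the estimator on each block using the preceding one. For $n$ large, set

$$L=[n^{1/6}],\qquad l_n=[n^{2/3}],\qquad j_n=\Big[\frac n{Ll_n}\Big],\qquad \eta_n=\frac1{\log n},\qquad\delta=\sqrt{\Delta_n}.$$

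Let $i_r=[rn/L]$, $t_r=i_r\Delta_n$ and $I_r=\{i_{r-1}+1,\dots,i_r\}$. The transformed returns are

$$R_p=\Psi(Z_{p\Delta_n})-\Psi(Z_{(p-1)\Delta_n}).$$

**(1) First step: local estimation of $\Sigma_t$ and $\Gamma_t$.** With $\overline R_i=\sum_{j=1}^{l_n-1}\sin(\pi j/l_n)R_{i+j}$, put for $r\ge2$

$$\widehat\Sigma_r=\frac2{j_nl_n\Delta_n}\sum_{j=0}^{j_n-1}\overline R_{i_{r-2}+jl_n}^{\otimes2},\qquad \widehat\Gamma_r=\frac1{2|I_{r-1}|}\sum_{p\in I_{r-1}}R_p^{\otimes2}.$$

If both have norm at most $1/\eta_n$, let $A_r=\widehat\Sigma_r+\eta_n$ and $G_r=\widehat\Gamma_r+\eta_n$. Otherwise, and for $r=1$, let $A_r=G_r=\eta_n$.

The span of $e$ and of the ranges of $A_r-\eta_n$ and $G_r-\eta_n$ is finite-dimensional and invariant under $A_r$ and $G_r$. Choose a basis $(f_i)$ of it such that

$$A_rf_i=\lambda_i^2G_rf_i,\quad\lambda_i>0,\qquad\langle f_i,G_rf_j\rangle=1_{\{i=j\}},\qquad\text{and put }\alpha_i=\langle e,G_rf_i\rangle.\tag{4.1}$$

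For $x\ge0$, define

$$k_r(x)=\sum_{i,j}\alpha_i\alpha_j\,\phi(x;\lambda_i,\lambda_j)\,f_i\otimes f_j,\qquad \phi(x;\lambda,\lambda')=\frac{\lambda'e^{-\lambda x}-\lambda e^{-\lambda'x}}{\lambda'-\lambda},\tag{4.2}$$

with $\phi(x;\lambda,\lambda)=(1+\lambda x)e^{-\lambda x}$. This does not depend on the choice of basis.

**(2) Second step: global estimation.** For $p\in I_r$, let $w_p=\min\{1,\ \delta(p-i_{r-1}-1),\ \delta(i_r-p)\}$. We set

$$\widehat C(r)=\sum_{p,q\in I_r}w_pw_q\big\langle R_p,\ k_r\big((|p-q|-1)^+\delta\big)R_q\big\rangle,$$

$$\widehat C^n_T=\sum_{r=1}^L\widehat C(r),\qquad \widehat V_T^n=\sum_{r=1}^L(t_r-t_{r-1})\,v(A_r,G_r).$$

Here $v(A_r,G_r)=8(\sum_i\alpha_i^2\lambda_i^2)(\sum_i\alpha_i^2\lambda_i)$. Only finite-dimensional linear algebra is involved.

Our main result is the following.

**Theorem 4.1.** *Assume (S). Then $\Delta_n^{-1/4}(\widehat C_T^n-C_T)$ converges stably in law to a variable which, conditionally on $\mathcal F$, is centered Gaussian with variance*

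$$V_T=8\int_0^Tc_t\kappa_t\,dt\ \le\ V_T^{\rm q}.$$

*Equality holds exactly when (3.4) holds for almost every $t\le T$. Moreover $\widehat V_T^n\to V_T$ in probability. Thus, in restriction to $\{V_T>0\}$, the variables $\Delta_n^{-1/4}(\widehat C^n_T-C_T)/(\widehat V^n_T)^{1/2}$ converge stably in law to $\mathcal N(0,1)$.*

Example 2.1 immediately gives:

**Corollary 4.2.** *Under (H), (N) and (L), and with $\Psi(z)=z$, these conclusions hold with $V_T=V_T^{\rm q}$.*

A small modification allows regime changes in the noise. Let $\widehat C^0(r)$ be the block estimator for $\Psi(z)=z$. Put $\widetilde C(r)=\widehat C(r)$ if $|\widehat C(r)-\widehat C^0(r)|\le\Delta_n^{1/4}L^{-1/8}$, and $\widetilde C(r)=\widehat C^0(r)$ otherwise.

**Corollary 4.3.** *Assume (S), except that the right side of (2.1) also contains a step process, orthogonal to $e$, with finitely many jumps on $[0,T]$. Then Theorem 4.1 holds with $\sum_r\widetilde C(r)$ in place of $\widehat C_T^n$.*

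**Remark 4.4** (*Connection to pre-averaging*). We have

$$\phi(|x|;\lambda,\lambda')=\frac{\lambda+\lambda'}2\int e^{-\lambda|y|}e^{-\lambda'|y-x|}dy .$$

So (4.2) is the kernel associated with products of pre-averages of the series $\langle f_i,R_p\rangle$, each with its own bandwidth. In the scalar case, the kernel $(1+x)e^{-x}$ and the flat top are from [2], and the double exponential weight is from [12]. The taper $w_p$ controls the edge effects. □

**Remark 4.5.** For nonlinear $\Psi$, Assumption (S) does not follow from (H), (N) and (L). For example, rounding with the piecewise uniform errors of [10, Example 2.1] generally produces local time terms in $\Xi$. In such cases we only obtain the result for $\Psi(z)=z$. □

## 5. Optimality properties of the procedure

The lower bound is proved for the following factor models. They allow stochastic volatility, leverage, and a noise law driven by the price and by other latent factors.

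**Assumption (P).** (i) The law $P(\theta,\cdot)$ has mean $\theta^1$ and a positive density $p(z|\theta)$ with respect to a fixed $\sigma$-finite measure, written $dz$. The density is $C^3$ in $\theta\in\mathbb R^d$, and

$$\sup_\theta\int\Big((z-\theta^1)^4+\sum_{j=1}^3\|\nabla_\theta^jp/p\|^2\Big)p\,dz<\infty .$$

The Fisher information $J(\theta)$, which may be singular, is uniformly continuous.

(ii) The reference process solves $d\theta^0_t=\mathsf a(\theta_t^0)^{1/2}d\overline W_t$, from a fixed point $\theta_0$. The matrix function $\mathsf a$ is bounded, Lipschitz and uniformly positive definite. □

Part (i) holds in Example 3.4. It also holds for $\mathcal N(\theta^1,\nu(\theta)^2)$ when $\nu$, $1/\nu$ and the first three derivatives of $\nu$ are bounded and continuous.

Fix a large constant $K_0$. Let $\mathcal M_\epsilon$ be the set of progressively measurable symmetric matrix processes $a$ such that

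$$K_0^{-1}\le a_t\le K_0,\qquad \mathbb E\|a_t-a_s\|\le(H(t)-H(s))^{1/2},\qquad\mathbb E\int_0^T\|a_t-\mathsf a(\theta_t^0)\|\,dt\le\epsilon,$$

for some nondecreasing $H$ with $H(T)-H(0)\le K_0$. Each $a$ defines a factor model through $\theta_t=\theta_0+\int_0^ta_s^{1/2}d\overline W_s$. For an estimator $\check C$, put

$$\mathcal R_n(\check C,\epsilon)=\sup_{a\in\mathcal M_\epsilon}\Delta_n^{-1/2}\,\mathbb E_a(\check C-C_T)^2 .$$

**Theorem 5.1.** *Assume (P), take $\Psi=\Psi_{\rm F}$, and let $V_T^0$ be the variable (3.2) in the reference model. If $K_0$ is large enough, then*

$$\lim_{\epsilon\downarrow0}\liminf_{n}\ \inf_{\check C}\mathcal R_n(\check C,\epsilon)=\lim_{\epsilon\downarrow0}\limsup_{n}\ \mathcal R_n(\widehat C_T^n,\epsilon)=\mathbb E(V_T^0).$$

*The infimum is over all estimators, including those which use $p$ and $\mathsf a$.*

**Remark 5.2.** Combined with (3.6), this settles the conjecture of [10, Remark 3.1], in the sense of local minimax quadratic risk, for the Gaussian models satisfying (P). The risk equals $\mathbb E(V_T^{\rm q})$ if and only if $[X,\nu]\equiv0$. This includes constant noise variance with stochastic volatility and leverage. In all other cases the risk is strictly smaller. □

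## 6. Conclusion

The quasi-lower bound can be attained under the assumptions of [10]. Under (S) it can be breached whenever (3.4) fails on a set of times of positive measure. Under (P), the variance (3.2) with $\Psi=\Psi_{\rm F}$ gives the exact local minimax risk.

Our tuning sequences were chosen to keep the proofs short, and we make no finite-sample claims. Price jumps, serially dependent noise and lower bounds outside (P) are not treated.

## Appendix. The proofs

We write $\Delta=\Delta_n$ and $\mathbb E_p=\mathbb E(\cdot\mid\mathcal F_{p\Delta})$. The constant $K$ may change from line to line.

### A.1. The variance functional

**Proof of Proposition 3.1.** (a) Monotonicity is clear. The integrand in (3.1) is at most $\min(\omega^{-2}\langle e,Ae\rangle,\langle e,Ge\rangle)$. Continuity from above follows by exchanging two infima and using dominated convergence.

If $A$ and $G$ are invertible, the integrand equals

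$$\langle e,(\omega^2A^{-1}+G^{-1})^{-1}e\rangle=\langle\tilde e,(1+\omega^2\Lambda^{-2})^{-1}\tilde e\rangle,\qquad\tilde e=G^{1/2}e .$$

Since $\frac2\pi\int_0^\infty(1+\omega^2/\lambda^2)^{-1}d\omega=\lambda$, we get (3.3). A singular $A$ is handled by continuity from above.

(b) If $c_t\gamma_t=0$, then $\kappa_t=0$ and both sides of (3.4) vanish. Otherwise, restrict the infimum to $h=xe$. The minimum is $c_t\gamma_t/(c_t+\omega^2\gamma_t)$, attained at $x=c_t/(c_t+\omega^2\gamma_t)$, and it contributes $\sqrt{c_t\gamma_t}$ to (3.1). At this point the gradient of the convex objective is

$$2(c_t\Gamma_te-\gamma_t\Sigma_te)/(c_t+\omega^2\gamma_t).$$

So the restricted minimum is global for every $\omega$ if (3.4) holds, and for no $\omega$ otherwise. □

**Proof of Proposition 3.2.** Let $e_1$ be the first basis vector of $\mathbb R^d$. For $g=\langle h,\Psi_{\rm F}\rangle$, put $m_g=\int gs\,dP_t$. By Itô's formula, the objective in (3.1) is

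$$\omega^{-2}(e_1-m_g)^\top a_t(e_1-m_g)+\operatorname{Var}_{P_t}(g).$$

This is continuous in $g\in L^2(P_t)$, so we may minimize over all of $L^2(P_t)$. Projecting $g$ on the span of the scores preserves $m_g$ and does not increase the variance. The infimum is therefore

$$\inf_y\{\omega^{-2}(e_1-Jy)^\top a_t(e_1-Jy)+y^\top Jy\}.$$

If $J$ is invertible, substitute $h=Jy$ and use (3.3). If $a_t$ is invertible, Woodbury's identity shows that the infimum is the integrand of (3.5). □

Call $k$ *admissible* if it is a $C^2$ map from $[0,\infty)$ to the self-adjoint HS operators, with $k(0)=e\otimes e$ and $k'(0)=0$, and if $k,k',k''$ decay exponentially. Define

$$\mathcal V(k;A,G)=4\int_0^\infty\big(\operatorname{tr}(kAkA)+2\operatorname{tr}(k'Ak'G)+\operatorname{tr}(k''Gk''G)\big)dx .$$

This is nondecreasing in $A\ge0$ and in $G\ge0$.

**Lemma A.1.** *For admissible $k$ we have $\mathcal V(k;A,G)\ge v(A,G)$. The kernel $k_r$ is admissible, it satisfies $\mathcal V(k_r;A_r,G_r)=v(A_r,G_r)$, and*

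$$\|k_r^{(j)}(x)\|_{\rm HS}\le K\eta_n^{-2-j}e^{-\eta_nx/4},\qquad0\le j\le3.\tag{A.1}$$

**Proof.** By continuity from above, we may assume that $A$ and $G$ are invertible. Put $\tilde k=G^{1/2}kG^{1/2}$. On the space of HS operators, the maps $\mathsf Sm=\Lambda m+m\Lambda$ and $\mathsf Pm=\Lambda m\Lambda$ are self-adjoint and commute. The integrand of $\mathcal V$ equals

$$\|\mathsf P\tilde k\|_{\rm HS}^2+\|\mathsf S\tilde k'\|_{\rm HS}^2-2\langle\tilde k',\mathsf P\tilde k'\rangle_{\rm HS}+\|\tilde k''\|_{\rm HS}^2 .$$

Integrating by parts, with $\tilde k'(0)=0$, we obtain

$$\tfrac14\mathcal V(k;A,G)=\int_0^\infty\|\tilde k''+\mathsf S\tilde k'+\mathsf P\tilde k\|_{\rm HS}^2\,dx+\langle\mathsf S\tilde k(0),\mathsf P\tilde k(0)\rangle_{\rm HS}.$$

Since $\tilde k(0)=\tilde e\otimes\tilde e$, the last term is $2\langle\tilde e,\Lambda^2\tilde e\rangle\langle\tilde e,\Lambda\tilde e\rangle=v(A,G)/4$. This proves the inequality.

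For $(A_r,G_r)$, the vectors $G_r^{1/2}f_i$ are orthonormal eigenvectors of $\Lambda$, with eigenvalues $\lambda_i$, and $e=\sum_i\alpha_if_i$. Moreover

$$\phi''+(\lambda+\lambda')\phi'+\lambda\lambda'\phi=0,\qquad\phi(0)=1,\quad\phi'(0)=0 .$$

So $k_r$ is admissible and the integral above vanishes.

Finally, $\eta_n\le A_r,G_r\le2/\eta_n$, hence $\eta_n/2\le\lambda_i\le2/\eta_n$ and $\sum_i\alpha_i^2\le2/\eta_n$. For $\lambda\le\lambda'$ we have $0\le\phi\le(1+\lambda x)e^{-\lambda x}$ and $|\phi'|\le\lambda\lambda'xe^{-\lambda x}$. The differential equation bounds the higher derivatives. Now (A.1) follows from $\|k^{(j)}\|_{\rm HS}\le\eta_n^{-1}\|\tilde k^{(j)}\|_{\rm HS}$. □

### A.2. Localization and local estimation

Put $\varepsilon_p=\Psi(Z_{p\Delta})-\Xi_{p\Delta}$. We will only use the representation

$$R_p=\Xi_{p\Delta}-\Xi_{(p-1)\Delta}+\varepsilon_p-\varepsilon_{p-1},\tag{A.2}$$

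in which, given $\mathcal F^{(0)}$, each $\varepsilon_p$ is a centered function of $Z_{p\Delta}$ with covariance $\Gamma_{p\Delta}$. For Theorem 4.1 we may strengthen (S) as follows.

**Assumption (SS).** We have $\mu=0$. The quantities $\|B\|$, $\operatorname{tr}\Sigma$, $\operatorname{tr}\Gamma$ and $\mathbb E(\|\varepsilon_p\|^4\mid\mathcal F^{(0)})$ are bounded. For some $\beta\in(0,1]$, some nondecreasing $H$, and $\Phi=B,\Sigma,\Gamma$,

$$\mathbb E\|\Phi_t-\Phi_s\|\le(H(t)-H(s))^\beta,\qquad s\le t\le T.\tag{A.3}$$

To justify this, multiply $B,S,\mu$ and the noise by $1_{\{t<\tau\}}$, for a localizing time $\tau$. Nothing changes on $\{\tau>T\}$. The left side of (A.3) gains at most $K\mathbb P(s<\tau\le t)$, which is absorbed into $H$.

Next remove the bounded process $\mu$ by Girsanov's theorem. The density is $\mathcal F^{(0)}$-measurable and square integrable. So the conditional law of the noise is unchanged, and (A.3) persists with exponent $\beta/2$. Stable convergence and convergence in probability are preserved under an equivalent change of measure.

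We assume (SS) through the proof of Theorem 4.1. We write $x\lesssim y$ for $x\le K(\log n)^Ky$. Here $K$, and the terms denoted $o(1)$, depend only on $T$, $\beta$, $H(T)-H(0)$ and the bounds in (SS). Note that $\delta\asymp L^{-3}$ and $|I_r|\Delta\asymp L^{-1}$. With $g_r=(H(t_r)-H(t_{(r-2)^+}))^\beta$, Jensen's inequality gives

$$g_r\le K,\qquad L^{-1}\sum_rg_r^{x}\le KL^{-x\beta}\quad(0<x\le1).\tag{A.4}$$

Let $d_p$ and $\xi_p$ be the drift and martingale parts of $\Xi_{p\Delta}-\Xi_{(p-1)\Delta}$. Put $u_p=(\xi_p/\delta,\varepsilon_p)\in\mathbb H^2$. Then $\mathbb E_{p-1}u_p=0$, $\mathbb E_{p-1}\|u_p\|^4\le K$, and

$$\mathbf D_p:=\mathbb E_{p-1}(u_p^{\otimes2})=\mathbb E_{p-1}\operatorname{diag}\Big(\frac1\Delta\int_{(p-1)\Delta}^{p\Delta}\Sigma_s\,ds,\ \Gamma_{p\Delta}\Big).$$

We repeatedly use Burkholder's inequality for Hilbert-valued martingale differences:

$$\Big\|\sum_qx_q\Big\|_{L^j}\le K\Big(\sum_q\|x_q\|_{L^j}^2\Big)^{1/2},\qquad j=2,4.\tag{A.5}$$

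Set $v_t^\eta=v(\Sigma_t+\eta,\Gamma_t+\eta)$, $v_t=v_t^0$ and $\mathcal V_r=\mathcal V(k_r;\Sigma_{t_{r-1}},\Gamma_{t_{r-1}})$.

**Lemma A.2.** *If $x_r$ denotes either $\mathcal V_r$ or $v(A_r,G_r)$, then*

$$\sum_r\mathbb E\int_{t_{r-1}}^{t_r}|x_r-v_t|\,dt\le\mathbb E\int_0^T(v_t^{2\eta_n}-v_t)\,dt+o(1).$$

*The right side tends to $0$.*

**Proof.** Let $r\ge2$ and $t\in[t_{r-1},t_r]$. We first show that

$$\mathbb E\|\widehat\Sigma_r-\Sigma_t\|+\mathbb E\|\widehat\Gamma_r-\Gamma_t\|\le K(g_r+n^{-1/12}).\tag{A.6}$$

The martingale part $\overline\xi_i$ of $\overline R_i$ has $L^4$ norm at most $Kn^{-1/6}$. After summation by parts in the noise, the remainder has $L^2$ norm at most $K(l_n\Delta+l_n^{-1/2})\le Kn^{-1/3}$. Replacing $\overline R_i$ by $\overline\xi_i$ thus changes $\widehat\Sigma_r$ by at most $Kn^{-1/6}$ in $L^1$.

Since $\sum_j\sin^2(\pi j/l_n)=l_n/2$, the operator $\frac2{l_n\Delta}\mathbb E_i(\overline\xi_i^{\otimes2})$ is a weighted average of the $\mathbb E_i\Sigma_s$ over the window. By (A.3), it is within $2g_r$ of $\Sigma_t$ in $L^1$. The centered terms contribute at most $Kj_n^{-1/2}\le Kn^{-1/12}$, by (A.5) in HS norm.

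In $\widehat\Gamma_r$, replacing $R_p$ by $\varepsilon_p-\varepsilon_{p-1}$ costs at most $K\delta$. Both $\varepsilon_p^{\otimes2}-\Gamma_{p\Delta}$ and $\varepsilon_p\otimes\varepsilon_{p-1}$ are martingale differences, so they contribute at most $K|I_{r-1}|^{-1/2}$. Another use of (A.3) gives (A.6).

Now consider the event on which both errors in (A.6) are at most $\eta_n$. Its complement has probability $\lesssim g_r+n^{-1/12}$. On this event, for $n$ large,

$$\Sigma_t\le A_r\le\Sigma_t+2\eta_n,\qquad\Gamma_t\le G_r\le\Gamma_t+2\eta_n .$$

Lemma A.1 and monotonicity then yield

$$v_t\le\mathcal V(k_r;\Sigma_t,\Gamma_t)\le\mathcal V(k_r;A_r,G_r)=v(A_r,G_r)\le v_t^{2\eta_n}.$$

Off this event, and for $r=1$, all these quantities are $\lesssim1$ by (A.1). By (A.1) and (A.3) we also have $\mathbb E|\mathcal V_r-\mathcal V(k_r;\Sigma_t,\Gamma_t)|\lesssim g_r$. Integrating in $t$ and using (A.4) proves the inequality. The last claim follows from Proposition 3.1(a) and dominated convergence. □

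### A.3. A martingale approximation

Fix a block $r$, and set $w_p=0$ outside $I_r$. With $\mathsf K_j=k_r((|j|-1)^+\delta)$, define

$$M_{pq}=w_pw_q\mathsf K_{p-q},\qquad M'_{pq}=M_{pq}-M_{p,q+1},\qquad M''_{pq}=M'_{pq}-M'_{p+1,q},$$

$$\mathbf M_{pq}=\begin{pmatrix}M_{pq}&M'_{pq}/\delta\\M'_{qp}/\delta&M''_{pq}/\delta^2\end{pmatrix},\qquad \mathbf k=\begin{pmatrix}k_r&k_r'\\-k_r'&-k_r''\end{pmatrix}.$$

The operators $\mathbf M_{pq}=\mathbf M_{qp}^*$ are $\mathcal F_{t_{r-1}}$-measurable, and they vanish unless $p,q\in I_r$.

Put $\varrho=e^{-\eta_n\delta/4}$, so that $\sum_j\varrho^{|j|}\lesssim1/\delta$. By (A.1) and $k_r'(0)=0$, the first and second differences of $j\mapsto\mathsf K_j$ have HS norms $\lesssim\delta\varrho^{|j|}$ and $\lesssim\delta^2\varrho^{|j|}$ respectively. Each factor $w$ is differenced at most once, and $|w_p-w_{p+1}|\le\delta$. Hence

$$\|\mathbf M_{pq}\|_{\rm HS}\lesssim\varrho^{|p-q|}.\tag{A.7}$$

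If $p-q\ge2$ and $w_p=w_{p+1}=w_q=w_{q+1}=1$, Taylor's formula also gives

$$\|\mathbf M_{pq}-\mathbf k((p-q)\delta)\|_{\rm HS}\lesssim\delta\varrho^{p-q}.\tag{A.8}$$

For $p\in I_r$, define

$$U_p=\delta^{1/2}\sum_{q<p}\mathbf M_{pq}u_q,\qquad\zeta_p=2\delta\langle u_p,U_p\rangle .$$

The $\zeta_p$ are martingale differences. By (A.5) and (A.7),

$$\|U_p\|_{L^4}\lesssim1,\qquad\|\zeta_p\|_{L^4}\lesssim\delta.\tag{A.9}$$

**Lemma A.3.** *Let $\Phi$ be a bounded, $\mathbb H$-valued, $(\mathcal F_t)$-progressive process satisfying (A.3). Let $y_p$ be $\int_{(p-1)\Delta}^{p\Delta}\Phi_s\,ds$, or its image under $\mathbb E_{p-1}$. If the operators $\mathbf N_{pq}$ are $\mathcal F_{t_{r-1}}$-measurable and $\|\mathbf N_{pq}\|\lesssim\varrho^{|p-q|}$, then*

$$\delta^{1/2}\Big\|\sum_{p,q\in I_r}\langle(y_p,0),\mathbf N_{pq}u_q\rangle\Big\|_{L^2}\lesssim L^{-1}(g_r^{1/4}+L^{-1}).$$

**Proof.** We have $\|y_p-\Delta\Phi_{t_{r-1}}\|_{L^4}\le K\Delta g_r^{1/4}$ and $\|\sum_q\mathbf N_{pq}u_q\|_{L^4}\lesssim\delta^{-1/2}$. So replacing $y_p$ by $\Delta\Phi_{t_{r-1}}$ costs $\lesssim L^{-1}g_r^{1/4}$.

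After the replacement, sum over $p$ first. We get a martingale in $q$ with coefficients $\lesssim\Delta/\delta=\delta$. Its contribution is $\lesssim\delta^{3/2}|I_r|^{1/2}\asymp L^{-2}$. □

**Lemma A.4.** *We have*

$$\Big\|\delta^{-1/2}\big(\widehat C(r)-C_{t_r}+C_{t_{r-1}}\big)-\sum_{p\in I_r}\zeta_p\Big\|_{L^2}\lesssim L^{-1}(g_r^{1/4}+L^{-1/2}),\tag{A.10}$$

$$\mathbb E\Big|\sum_{p\in I_r}\mathbb E_{p-1}\zeta_p^2-(t_r-t_{r-1})\mathcal V_r\Big|\lesssim L^{-1}(g_r^{1/2}+L^{-1}).\tag{A.11}$$

**Proof.** (1) Summation by parts in the noise gives

$$\widehat C(r)=\Delta\sum_{p,q}\langle u_p,\mathbf M_{pq}u_q\rangle+2\delta\sum_{p,q}\langle(d_p,0),\mathbf M_{pq}u_q\rangle+\sum_{p,q}\langle d_p,M_{pq}d_q\rangle .$$

The last sum is $\lesssim\delta/L$. The middle one is controlled by Lemma A.3. The off-diagonal part of the first term is $\delta^{1/2}\sum_p\zeta_p$. Because $\mathsf K_0=\mathsf K_{\pm1}=e\otimes e$, its diagonal part is

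$$\sum_{p\in I_r}\big\langle e,\ w_p\xi_p+(w_p-w_{p+1})\varepsilon_p\big\rangle^2 .$$

Only $O(1/\delta)$ summands differ from $\langle e,\xi_p\rangle^2$, each by $O(\Delta)$ in $L^2$. By (A.5), $\sum_p\langle e,\xi_p\rangle^2-C_{t_r}+C_{t_{r-1}}$ is $O(\delta)$ in $L^2$. Since $\delta^{1/2}\asymp L^{-3/2}$, we obtain (A.10).

(2) We have $\mathbb E_{p-1}\zeta_p^2=4\Delta\langle U_p,\mathbf D_pU_p\rangle$. Let $\mathbf D=\operatorname{diag}(\Sigma_{t_{r-1}},\Gamma_{t_{r-1}})$. The variable $\|\mathbf D_p-\mathbf D\|$ is bounded and has mean at most $2g_r$. By (A.9), replacing $\mathbf D_p$ by $\mathbf D$ in (A.11) costs $\lesssim L^{-1}g_r^{1/2}$. Next,

$$\sum_p\langle U_p,\mathbf DU_p\rangle=\sum_{q,q'}\langle u_q,\mathbf N_{qq'}u_{q'}\rangle,\qquad\mathbf N_{qq'}=\delta\sum_{p>q\vee q'}\mathbf M_{pq}^*\mathbf D\mathbf M_{pq'} .$$

By (A.7), the trace norm of $\mathbf N_{qq'}$ is $\lesssim\varrho^{|q-q'|}$. We now make three reductions.

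- The terms with $q\ne q'$ form a martingale in $q\vee q'$, with $L^2$ norm $\lesssim(|I_r|/\delta)^{1/2}$.
- The terms $\langle u_q,\mathbf N_{qq}u_q\rangle-\operatorname{tr}(\mathbf N_{qq}\mathbf D_q)$ are martingale differences, whose sum has $L^2$ norm $\lesssim|I_r|^{1/2}$.
- Each $\operatorname{tr}(\mathbf N_{qq}(\mathbf D_q-\mathbf D))$ has $L^1$ norm $\lesssim g_r$.

After multiplication by $\Delta$, the total error is $\lesssim L^{-2}+L^{-1}g_r$. It remains to evaluate $4\Delta\sum_q\operatorname{tr}(\mathbf N_{qq}\mathbf D)$.

Suppose $q$ is farther than $(\log n)^3/\delta$ from both ends of $I_r$. Then (A.1), (A.7), (A.8) and a Riemann sum show that $4\operatorname{tr}(\mathbf N_{qq}\mathbf D)$ differs by $\lesssim\delta$ from

$$4\int_0^\infty\operatorname{tr}(\mathbf k^*\mathbf D\mathbf k\mathbf D)\,dx=\mathcal V_r .$$

The other indices contribute $\lesssim\Delta/\delta=\delta$ in total. This proves (A.11). □

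### A.4. Proof of Theorem 4.1 and Corollary 4.3

By (A.4) and Lemmas A.2 and A.4, we have $\widehat V_T^n\to V_T$ in $L^1$, and for each $t\le T$

$$\Big\|\Delta^{-1/4}(\widehat C_T^n-C_T)-\sum_{p\le n}\zeta_p\Big\|_{L^2}=o(1),\qquad\sum_{p\le t/\Delta}\mathbb E_{p-1}\zeta_p^2\xrightarrow{L^1}\int_0^tv_s\,ds.\tag{A.12}$$

Here an incomplete block contributes $\lesssim1/L$, by (A.9). The same lemmas give the uniform bound

$$\Delta^{-1/2}\,\mathbb E(\widehat C_T^n-C_T)^2\le\mathbb E\int_0^Tv_t^{2\eta_n}dt+o(1).\tag{A.13}$$

We use Jacod's stable limit theorem [11, Theorem 2.2.15], with reference martingale $0$. It states that $\sum_p\zeta_p$ has the asserted stable limit if the second convergence in (A.12) holds, if $\sum_p\mathbb E\zeta_p^4\to0$, and if

$$\sum_{p\le t/\Delta}\mathbb E_{p-1}\big(\zeta_p(N_{p\Delta}-N_{(p-1)\Delta})\big)\xrightarrow{\mathbb P}0\tag{A.14}$$

for every $t$ and every bounded martingale $N$. The fourth moment condition follows from (A.9).

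To prove (A.14), write $U_p=(U_p^1,U_p^2)$ and $\zeta_p=\zeta'_p+\zeta''_p$, where

$$\zeta'_p=2\langle\xi_p,U_p^1\rangle,\qquad\zeta_p''=2\delta\langle\varepsilon_p,U_p^2\rangle .$$

These two parts are orthogonal, and $\sum_p\mathbb E\zeta_p^2\le K$. For either part, the sum in (A.14) therefore has $L^1$ norm at most $K\|N_T\|_{L^2}$. So for each part it suffices to treat a total set of square-integrable martingales.

For $\zeta''$, take $N_T$ bounded and measurable with respect to $\mathcal F^{(0)}$ and finitely many variables $Z_{s_1},\dots,Z_{s_m}$. By conditional independence, the $p$th term vanishes unless $p\Delta$ is one of the $s_j$. Each remaining term is $\lesssim\delta$ in $L^1$.

For $\zeta'$, martingales orthogonal to $\overline W$ contribute nothing, so let $N=\int\langle\varphi,d\overline W\rangle$. The $p$th term is then

$$2\Big\langle\mathbb E_{p-1}\int_{(p-1)\Delta}^{p\Delta}S_s\varphi_s\,ds,\ U_p^1\Big\rangle .$$

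If $\varphi$ is orthogonal to $S^*h$ for every bounded simple predictable process $h$, then $S\varphi=0$ and this term vanishes. So it suffices to take $\varphi=S^*h$. The process $\Phi=\Sigma h$ is bounded, and it satisfies (A.3) once $H$ is enlarged and given jumps at the partition points of $h$. Lemma A.3 with $\mathbf N_{pq}=\mathbf M_{pq}1_{\{q<p\le t/\Delta\}}$, together with (A.4), gives (A.14).

This proves the stable convergence. The comparison with $V_T^{\rm q}$ is Proposition 3.1(b). □

**Proof of Corollary 4.3.** Let $\widehat C'(r)$ be computed from (A.2) with the step process removed. The preceding proof applies to both $\widehat C'$ and $\widehat C^0$.

After localization, (A.5) and (A.9) give $\|\sum_{p\in I_r}\zeta_p\|_{L^4}\lesssim L^{-1/2}$, and the remainder in (A.10) is $\lesssim L^{-1}$ in $L^2$. A union bound yields

$$\max_r|\widehat C'(r)-\widehat C^0(r)|=o_{\mathbb P}(\Delta^{1/4}L^{-1/8}).$$

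Hence, with probability tending to one, $\widetilde C(r)=\widehat C'(r)$ whenever the step process is constant on $[t_{r-2},t_r]$. There are $O_{\mathbb P}(1)$ other blocks, and on each of them $|\widetilde C(r)-\widehat C'(r)|\le2\Delta^{1/4}L^{-1/8}$. Each such block changes $\widehat V_T^n$ by $\lesssim1/L$. The result follows. □

### A.5. Proof of Theorem 5.1

**(1) The upper bound.** By (P) and the Cauchy–Schwarz inequality, the first two derivatives of $F$ and the function $\Gamma(\theta)$ are bounded and Lipschitz. Also $\int\nabla p\,dz=0$ and $\int\nabla^2p\,dz=0$. Itô's formula shows that (SS) holds with constants which are uniform over $\mathcal M_\epsilon$. By (A.13), for each fixed $\eta>0$,

$$\limsup_n\mathcal R_n(\widehat C^n_T,\epsilon)\le\sup_{a\in\mathcal M_\epsilon}\mathbb E_a\int_0^Tv_t^\eta\,dt .$$

By (3.3), $v_t^\eta$ is a bounded continuous function of $(a_t,\theta_t)$. As $\epsilon\downarrow0$, this pair converges to $(\mathsf a(\theta^0_t),\theta^0_t)$ in $\mathbb P\otimes dt$ measure, uniformly over $\mathcal M_\epsilon$. Letting $\epsilon\downarrow0$ and then $\eta\downarrow0$ gives the upper bound $\mathbb E(V_T^0)$.

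**(2) A one-parameter submodel.** Fix $\epsilon,\eta>0$ and an integer $N$. From now on $K$ may depend on $\eta$. Define the following bounded continuous functions of $\theta$:

$$\bar J=J+\eta,\qquad\Pi=\mathsf a\#\bar J^{-1},\qquad D=4(\mathsf ae_1e_1^\top\Pi+\Pi e_1e_1^\top\mathsf a),\qquad\bar v=D_{11}=8\,\mathsf a_{11}\Pi_{11}.$$

Diagonalize $(\mathsf a,\bar J^{-1})$ on $\mathbb R^d$ as in (4.1). Then $f_i^\top Df_j=4\alpha_i\alpha_j\lambda_i\lambda_j(\lambda_i+\lambda_j)$, and so

$$\frac1{2\pi}\int_0^\infty\operatorname{tr}\big[(D(\mathsf a+\omega^2\bar J^{-1})^{-1})^2\big]d\omega=\sum_{i,j}\frac{(f_i^\top Df_j)^2}{4\lambda_i\lambda_j(\lambda_i+\lambda_j)}=\bar v.\tag{A.15}$$

Let $s_j=[jn/N]\Delta$. For real $h$ with $|h|\le n^{-1/8}$, define a model recursively by

$$a_t^h=(\mathsf a+hD)(\theta_{s_{j-1}}),\qquad s_{j-1}\le t<s_j .$$

This is a perturbed Euler scheme. By Doob's and Gronwall's inequalities,

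$$\lim_N\limsup_n\sup_h\mathbb E\sup_{t\le T}|\theta_t-\theta_t^0|^2=0.\tag{A.16}$$

For $n$ large, the modulus condition in $\mathcal M_\epsilon$ holds with $H(t)=K_1s_{j-1}$ on $[s_{j-1},s_j)$, where $K_1$ depends only on $\mathsf a$. Hence all the $a^h$ belong to $\mathcal M_\epsilon$ when $N$, and then $n$, are large.

We also reveal $\theta_{s_1},\dots,\theta_{s_N}$ to the statistician, which can only lower the risk. Given these values, the data in different blocks are independent. The Fisher information for $h$ is therefore at most

$$KN+\sum_{j=1}^N\mathbb E_h\,\mathcal I_j,\tag{A.17}$$

where $\mathcal I_j$ is the conditional information in the observations strictly inside $(s_{j-1},s_j)$.

**(3) The information in one block.** We condition on the revealed values, and evaluate $\mathsf a,D,\bar J$ at $\theta_{s_{j-1}}$. Let $m=(s_j-s_{j-1})/\Delta$.

The interior states $x=(x_1,\dots,x_{m-1})$ form a Gaussian bridge, with density $\mathsf g$. Its mean does not depend on $h$, and its covariance is the Kronecker product $\mathbf C=\mathsf B\otimes(\mathsf a+hD)$. The matrix $\mathsf B$ has eigenvectors $(\sqrt{2/m}\sin(\pi il/m))_i$ and eigenvalues $\omega_l^{-2}$, where

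$$\omega_l=\frac2\delta\sin\frac{\pi l}{2m}\ \ge\ \frac{2l}{m\delta},\qquad1\le l<m .$$

With $\mathcal L=\prod_ip(z_i|x_i)$, the observations have density $\bar p=\int\mathsf g\mathcal L\,dx$. Let $\dot{\mathbf C}=\mathsf B\otimes D$. The heat equation gives $\partial_h\bar p=\frac12\operatorname{tr}(\dot{\mathbf C}\mathsf H)$, where

$$\mathsf H=\int\mathcal L\,\nabla^2\mathsf g\,dx=-\int\nabla\mathcal L\,\nabla\mathsf g^\top dx=\int\mathsf g\,\nabla^2\mathcal L\,dx.\tag{A.18}$$

The integrations by parts are valid for almost every $z$, because all the products involved are integrable in $(x,z)$ by (P). Set

$$\bar{\mathbf J}=I\otimes\bar J,\qquad\mathbf O=\mathbf C+\bar{\mathbf J}^{-1},\qquad\mathbf U=\mathbf O^{-1}\mathbf C,\qquad\mathbf V=\mathbf O^{-1}\bar{\mathbf J}^{-1},$$

$$Q_1=\mathbf U^\top\dot{\mathbf C}\mathbf U,\qquad Q_2=\mathbf U^\top\dot{\mathbf C}\mathbf V,\qquad Q_3=\mathbf V^\top\dot{\mathbf C}\mathbf V .$$

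Since $\mathbf U+\mathbf V=I$, we have $\dot{\mathbf C}=Q_1+(Q_2+Q_2^\top)+Q_3$. We use the three expressions in (A.18) for these three parts respectively.

Write $y=-\nabla\mathsf g/\mathsf g$, which has law $\mathcal N(0,\mathbf C^{-1})$, and $\mathbf s=(\mathbf s_i)=\nabla\mathcal L/\mathcal L$. We obtain $\partial_h\log\bar p=\mathbb E(\Upsilon_1+\dots+\Upsilon_4\mid z)$, where

$$\Upsilon_1=\tfrac12\big(y^\top Q_1y-\operatorname{tr}(Q_1\mathbf C^{-1})\big),\qquad\Upsilon_2=y^\top Q_2\mathbf s,$$

$$\Upsilon_3=\sum_{i<i'}\mathbf s_i^\top(Q_3)_{ii'}\mathbf s_{i'},\qquad\Upsilon_4=\frac12\sum_i\operatorname{tr}\Big((Q_3)_{ii}\frac{\nabla^2p}p(z_i|x_i)\Big).$$

As in the missing information principle [14], Jensen's inequality gives $\mathcal I_j\le\mathbb E(\Upsilon_1+\dots+\Upsilon_4)^2$.

In the sine basis, $Q_3$ is block diagonal, with blocks of norm at most $K\min(1,\omega_l^{-2})$. Thus

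$$\|(Q_3)_{ii}\|\le\frac Km\sum_l\min(1,\omega_l^{-2})\le K\delta .$$

Given $x$, the summands of $\Upsilon_4$ are independent and centered. Hence $\mathbb E\Upsilon_4^2\le Km\delta^2\le K$.

The variables $\Upsilon_1,\Upsilon_2,\Upsilon_3$ are orthogonal. With $\mathbf J=\operatorname{diag}(J(x_i))$,

$$\mathbb E\Upsilon_1^2=\tfrac12\operatorname{tr}[(Q_1\mathbf C^{-1})^2],\qquad\mathbb E(\Upsilon_2^2\mid x)=y^\top Q_2\mathbf JQ_2^\top y,\qquad\mathbb E(\Upsilon_3^2\mid x)\le\tfrac12\operatorname{tr}[(Q_3\mathbf J)^2].$$

Note that $\mathbf U\mathbf C^{-1}\mathbf U^\top+\mathbf V\bar{\mathbf J}\mathbf V^\top=\mathbf O^{-1}$. So if $\mathbf J$ is replaced by $\bar{\mathbf J}$, the expectations of the three right sides add up to

$$\mathcal I_j^*=\tfrac12\operatorname{tr}[(\dot{\mathbf C}\mathbf O^{-1})^2]=\frac12\sum_{l=1}^{m-1}\operatorname{tr}\big[(D(\mathsf a+hD+\omega_l^2\bar J^{-1})^{-1})^2\big].$$

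Let $q_j$ be the conditional probability that $\mathbf J\le\bar{\mathbf J}$ fails. We always have $\mathbf J\le K\bar{\mathbf J}$. Also, a nonnegative quadratic form in a centered Gaussian vector has $L^2$ norm at most $\sqrt3$ times its mean. The Cauchy–Schwarz inequality therefore gives

$$\mathcal I_j^{1/2}\le\big(\mathcal I_j^*(1+K\sqrt{q_j})\big)^{1/2}+K.\tag{A.19}$$

By uniform continuity of $J$ and Doob's inequality, $\mathbb E_hq_j\le K/N$. The summands of $\mathcal I_j^*$ are at most $K/(1+\omega_l^4)$. A Riemann sum and (A.15) then give

$$\delta\,\mathcal I_j^*-(s_j-s_{j-1})\,\bar v(\theta_{s_{j-1}})\to0\qquad(n\to\infty),\tag{A.20}$$

uniformly in $h$ and in the revealed values.

**(4) Conclusion.** Put on $h$ a squared cosine prior supported by $[-n^{-1/8},n^{-1/8}]$. Its Fisher information is $O(n^{1/4})=o(1/\delta)$. The target $C_T$ is a bounded function of $h$ and of the revealed values, with

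$$\partial_hC_T=\sum_j(s_j-s_{j-1})\,\bar v(\theta_{s_{j-1}}).$$

Let $\bar w$ be the mean of this derivative under the joint law of $h$ and the enlarged data. Let $\dot\ell$ be the derivative in $h$ of their joint log density.

We apply the van Trees argument, see [7]. For an estimator $\check C$ with finite risk, integration by parts in $h$ gives $\mathbb E((\check C-C_T)\dot\ell)=\bar w$. By (A.17), (A.19) and (A.20),

$$\delta\,\mathbb E\dot\ell^2\le\bar w+KN^{-1/2}+o(1)\qquad(n\to\infty).$$

The Cauchy–Schwarz inequality now yields

$$\inf_{\check C}\mathcal R_n(\check C,\epsilon)\ge\frac{\bar w^2}{\bar w+KN^{-1/2}+o(1)} .$$

Let $n\to\infty$ and then $N\to\infty$. By (A.16), the right side tends to $\mathbb E\int_0^T\bar v(\theta_t^0)\,dt$. Finally,

$$\bar v=\frac{16\,\mathsf a_{11}}\pi\int_0^\infty\big[(\omega^2\mathsf a^{-1}+J+\eta)^{-1}\big]_{11}\,d\omega .$$

As $\eta\downarrow0$, monotone convergence and (3.5) give the lower bound $\mathbb E(V_T^0)$, for every $\epsilon>0$. Together with (1), this proves the theorem. □
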